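# CONSTRAINT MATRICES WHOSE OPTIMAL SIMPLEX TABLEAUS SHOW UNIQUENESS OR NONUNIQUENESS BY THEIR SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the real constraint matrix of a linear program be fixed, and let the right-hand side and objective be arbitrary. We determine when nonuniqueness of the solution, whenever it occurs, is forced by the signs in every optimal simplex tableau. Up to row operations, positive column scalings, direct sums and two elementary mergers of variables, the matrices with this property are single columns and three infinite families: vectors in an open half-plane, the extreme rays of a pointed three-dimensional cone, and the matrices $[I\ \ \lambda P-I]$ with $P$ a cyclic permutation matrix and $\lambda>1$. Uniqueness is always forced by the signs if and only if every set of columns lying in an open half-space is series-parallel. We also list the matrices for which both primal and dual uniqueness are always forced. Any of these properties that fails does so on a tableau submatrix of order at most three.

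AMS Subject Classification: 90C05, 05B35, 15B35

Key Words: Linear programming, simplex tableau, uniqueness, sign pattern, series-parallel matroid

## SIGNIFICANCE AND EXPLANATION

A second optimal solution is commonly sought by looking for a column with zero reduced cost that can enter the basis at a positive level. Under degeneracy this test can miss solutions that exist. We list the constraint matrices for which it never does, and we answer the corresponding question for proving uniqueness by inspection.

## 1. Introduction

In [6] Mangasarian showed that uniqueness of the solution of a linear program is governed by one submatrix of any optimal tableau. His criterion calls for solving a system of linear inequalities, yet in each of his seven examples the signs of the entries settle the matter. We ask for which constraint matrices this always happens. Theorems 1 and 2 below answer the question by forbidden submatrices, and Theorems 3 to 5 give explicit lists. Table 1 records which primal and dual properties can occur together.

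Balinski and Tucker [1] showed that further pivots lead to *some* optimal tableau with a special sign pattern, from which Tijssen and Sierksma [10] obtain the dimensions of the optimal sets. Our question concerns *every* optimal tableau. The sign patterns that force Mangasarian's inequalities for a single matrix are known from Johnson and Stanford [5] and are recalled in Lemma 1. Iwata and Kakimura [4] study programs that can be solved from the signs of the initial data. The closest result in spirit is Duffin's theorem [3] that series-parallel networks are those in which the directions of the currents do not depend on the resistances. Here the answer also depends on orientation, and it includes matrices that do not come from networks.

Consider the program

$$\text{Maximize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

where $A$ is a real matrix of full row rank. Its dual minimizes $b^Tu$ subject to $A^Tu\ge c$. A basis $B$ gives a tableau $B^{-1}A=[I\ \ T]$. We call any submatrix of any such $T$ a *block* of $A$. For an optimal basis write

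$$T=\begin{pmatrix}L_+&M_+\\ L_0&M_0\end{pmatrix},$$

where the lower rows belong to basic variables with value zero and the right-hand columns have zero reduced cost. By Theorem 1 of [6], the primal solution is unique if and only if $G=M_0$ satisfies

$$p^TG>0\quad\text{for some } p\ge0. \tag{2}$$

Condition (2) fails exactly when

$$Gq\le0\quad\text{for some } q\ge0,\ q\ne0. \tag{3}$$

A matrix without columns satisfies (2), and one with columns but no rows satisfies (3). By Theorem 2 of [6], the same statements hold for the dual solution with $G=-M_0^T$.

Say that (2) or (3) is *visible* in $G$ if it holds for every matrix with the sign pattern of $G$. We study the following properties of $A$.

**U.** For all $b,c$ for which (1) has exactly one optimal solution, (2) is visible in the block $M_0$ of every optimal tableau.

**N.** For all $b,c$ for which (1) has more than one optimal solution, (3) is visible in the block $M_0$ of every optimal tableau.

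Let U\* and N\* be the corresponding properties for the dual solution. For $a,\lambda>0$ and $k\ge2$ define

$$C(a)=\begin{pmatrix}-1&1\\ a&-1\end{pmatrix},\qquad H=\begin{pmatrix}-1&1&0\\ 1&-1&1\\ 0&1&-1\end{pmatrix},\qquad W_k(\lambda)=[I\ \ \lambda P-I],$$

where $P$ is the cyclic shift of order $k$. The columns of $W_k(\lambda)$ are the *spokes* $e_j$ and the *rim vectors* $r_j=\lambda e_{j+1}-e_j$, with indices modulo $k$.

A *core* of $A$ is what remains after the mergers of variables defined in Section 3. The main results are as follows.

1. N holds if and only if no block is $C(a)$ with $a\le1$.
2. U holds if and only if no block is $H$ or $C(a)$ with $a>1$.
3. N holds if and only if each component of a core is a single column, a set of vectors in an open half-plane, the set of extreme rays of a pointed three-dimensional cone, or $W_k(\lambda)$ with $\lambda>1$.
4. U and U\* both hold if and only if each component of a core is series-parallel or is $W_k(1)$.
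5. U and N both hold if and only if each component of a core is a single column.

Throughout, we regard a matrix as the *configuration* of its columns. Configurations are identified if they differ by a linear isomorphism of their spans, a reordering, or positive scalings of the vectors. Blocks are accordingly identified up to permutations and positive scalings of rows and columns.

## 2. Forbidden Blocks

We use the language of matroids [7]. To *contract* a vector is to remove it and project the others along it. A *minor* is a configuration obtained by deletions and contractions.

If $G$ is a block, then $[I\ \ G]$ is a minor. Conversely, every minor arises by contracting an independent set and deleting a set whose complement spans. Hence every block of a minor is a block of $A$. The *dual* of $[I\ \ T]$ is $[-T^T\ \ I]$, so U\* and N\* are U and N for the dual configuration.

A configuration is *acyclic* if it lies in an open half-space bounded by a hyperplane through the origin. Thus $[I\ \ G]$ is acyclic exactly when $G$ satisfies (2). A configuration is *series-parallel* if its matroid has no minor $U_{2,4}$ or $M(K_4)$. We need the following known facts, for which [7] is a general reference.

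**(F1)** Series-parallel matroids are closed under minors, duality, series and parallel extensions, and 2-sums. A nonempty one has a loop, a coloop, a parallel pair or a series pair. A connected one with at least two elements is graphic, and the elements other than a given element $z$ form a two-terminal series-parallel network between the ends of $z$.

**(F2)** A matroid without a $U_{2,4}$ minor is binary. The Fano matroid has no real representation. A real configuration whose matroid is that of a graph is, under our identifications, the incidence matrix of an orientation of that graph.

**(F3)** In a connected matroid that is not series-parallel, every element belongs to a minor $U_{2,4}$ or $M(K_4)$ [2, 8].

**(F4)** A 3-connected matroid that is not uniform has a minor $M(K_4)$, $\mathcal W^3$, $Q_6$ or $P_6$ [11]. Here $\mathcal W^3$ is the whirl of rank three. The matroids $Q_6$ and $P_6$ are simple, of rank three, on six elements. The only dependent triples of $Q_6$ are two intersecting three-point lines, and $P_6$ has exactly one dependent triple.

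**(F5)** Let a 3-connected matroid have a wheel (respectively, whirl) minor of rank at least three, and let $k$ be the largest rank of such a minor. Unless the matroid is itself that wheel (whirl), it has a 3-connected minor which is a single-element extension or coextension of the wheel (whirl) of rank $k$. This is a case of the splitter theorem [9].

**Lemma 1.** (Visibility, cf. [5]) *Condition (3) is visible in $G$ if and only if $G$ has a nonpositive column. Condition (2) is visible if and only if every submatrix formed by a nonempty set of columns of $G$ has a nonzero nonnegative row.*

**Proof.** A nonpositive column gives (3). If every column has a positive entry, enlarging those entries makes all column sums positive, and (3) fails.

If $q$ solves (3), the columns in its support have no nonzero nonnegative row. Conversely, suppose some set of columns has no such row. Enlarging the negative entries in absolute value makes its row sums nonpositive, and (2) fails. ∎

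Every block is the block $M_0$ of an optimal tableau for some $b,c$, since the basic values and reduced costs can be prescribed to be zeros and ones. Therefore:

- N says that every block satisfying (3) has a nonpositive column.
- U says that every block which has a column and satisfies (2) has a nonzero nonnegative row.

In particular, all four properties pass to minors. A nonpositive column of $M_0$ is a column with zero reduced cost whose ratio test allows a positive step, so N is the validity of the usual test for alternative optima.

Note that $C(a)$ satisfies (2) exactly when $a>1$, and that $-C(a)^T$ is identified with $C(1/a)$.

**Lemma 2.** (The smallest configurations)

*(a) A configuration with matroid $U_{2,4}$ is $[I\ \ C(a)]$, with $a>1$ if it is acyclic and $a<1$ otherwise.*

*(b) A configuration with matroid $M(K_4)$ is $[I\ \ H]$ if it is acyclic, and is $[I\ \ {-H}]$ or $W_3(1)$ otherwise. Reversing any one vector of $W_3(1)$ gives $[I\ \ {\pm H}]$. All three have a block $C(1)$.*

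**Proof.** (a) In the acyclic case take the two middle vectors as a basis. Otherwise three of the vectors positively span the plane. All four then have a strictly positive dependence, so the dual is acyclic.

(b) By (F2) the configuration is a tournament on four vertices. If it is transitive, with order $1,2,3,4$, then the basis $24,14,13$ and nonbasic arcs $12,23,34$ give $H$. If it is strongly connected, its dual is acyclic with matroid $M(K_4)$, and we obtain $-H^T=-H$.

The remaining tournaments consist of a directed triangle and a source or sink. Both give $W_3(1)$. Reversing an arc of the triangle makes such a tournament transitive, and reversing any other arc makes it strongly connected. Finally, $\pm H$ contain $C(1)$, and contracting $r_1$ and deleting $e_1$ in $W_3(1)$ gives $[I\ \ C(1)]$. ∎

**Theorem 1.** (Visible nonuniqueness) *The matrix $A$ has property N if and only if it has no block $C(a)$ with $a\le1$.*

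**Proof.** (Necessity) Such a block satisfies (3) and has no nonpositive column.

(Sufficiency) Suppose N fails. Among the blocks that satisfy (3) and have a positive entry in every column, choose $G$ with the fewest rows and columns in total. It has at least two columns. Every solution $q$ of (3) is strictly positive, since otherwise a column could be removed.

Removing the first row must create a nonpositive column $j$. Thus $G_{1j}$ is the only positive entry of the column $G_j$. Pivot on this entry and remove the pivot row and column. The resulting block $G'$ has the columns

$$G_l-\theta_lG_j,\qquad \theta_l=G_{1l}/G_{1j},\qquad l\ne j,$$

with their zero first entries omitted. The elimination adds nonnegative multiples of the first row to the other rows, so $G'$ satisfies (3). By minimality, $G_l-\theta_lG_j\le0$ for some $l$.

If $\theta_l>0$, we can replace $q_j$ by zero and add $q_j/\theta_l$ to $q_l$. This contradicts the strict positivity of all solutions. Hence $\theta_l\le0$, and columns $j,l$ alone satisfy (3). So $G$ has exactly two columns.

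Choose a positive entry in each column. Since $Gq\le0$ with $q>0$, the other entry in each of these two rows is negative. The rows form a block $C(a)$ satisfying (3), and so $a\le1$. ∎

**Theorem 2.** (Visible uniqueness) *The following are equivalent.*

*(i) $A$ has property U.*

*(ii) $A$ has no block $H$ and no block $C(a)$ with $a>1$.*

*(iii) Every acyclic set of columns of $A$ is series-parallel.*

**Proof.** (i)⇒(ii). These blocks satisfy (2) and have a negative entry in every row.

(ii)⇒(iii). If (iii) fails, choose an acyclic minor $E$ which is not series-parallel and has the least number $n$ of vectors. Every proper subset of $E$ is series-parallel. Hence $E$ has no loops, coloops or parallel pairs.

Contracting a vector on an extreme ray of the cone of $E$ preserves acyclicity, and so gives a series-parallel configuration. It follows that $E$ has no series pair. Indeed, the vectors outside such a pair lie in a hyperplane, so one member of the pair is extreme. Then $E$ would be a series extension of a series-parallel configuration.

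By minimality, a minor $U_{2,4}$ or $M(K_4)$ of $E$ is obtained by contracting an independent set, with no deletions. If there is a minor $U_{2,4}$, the dual of $E$ is therefore simple of rank two, and the matroid of $E$ is $U_{n-2,n}$. Contracting an extreme vector shows that $n=4$. Otherwise the dual is simple, binary and of rank three. It is not the Fano matroid, so $n=6$ and the matroid is $M(K_4)$. In both cases Lemma 2 contradicts (ii).

(iii)⇒(i). Suppose U fails. Choose a minimal block $G$ which has a column, satisfies (2), and has no nonzero nonnegative row. Every solution $p$ of (2) is strictly positive, since otherwise a row could be removed. Consequently no row is nonpositive, and every row has entries of both signs. The rows are independent, since otherwise $p$ could be moved along a dependence until a coordinate vanished.

Removing any column creates a nonzero nonnegative row. Thus each column contains the only negative entry of some row, and there are at most as many columns as rows. Hence $G$ is square and nonsingular. Each column also has a positive entry by (2).

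So every row and column of $G$ has at least two nonzero entries, and no two rows or columns are proportional. Then $[I\ \ G]$ has no loop, coloop, parallel pair or series pair, and by (F1) it is not series-parallel.

Extend $p$ by small positive entries to the other rows of the tableau. This shows that the basis together with the columns belonging to $G$ is an acyclic set of columns of $A$. It has $[I\ \ G]$ as a minor, contrary to (iii). ∎

**Remark 1.** By duality, N\* excludes exactly the blocks $C(a)$ with $a\ge1$. Likewise U\* excludes exactly $-H$ and the blocks $C(a)$ with $a<1$.

**Remark 2.** If (1) has a nonempty bounded feasible set for some $b$, then $A$ is acyclic. In that case U holds if and only if $A$ is series-parallel.

**Remark 3.** Theorems 4 and 5 of [6] test boundedness of the optimal sets by applying (2) to larger blocks or their negative transposes. Hence U also makes primal boundedness visible. Under N, an unbounded primal optimal set shows up as a ray in every optimal tableau. The dual statements hold as well.

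## 3. Structure of the Constraint Matrix

Two nonzero vectors $e,f$ of a configuration are *parallel twins* if one is a positive multiple of the other. They are *series twins* if they are parallel twins in the dual. This means that they are not coloops and that, for some $\gamma>0$, every linear dependence $x$ satisfies $x_e=\gamma x_f$.

We *merge* parallel twins by deleting one of them, and series twins by contracting one. A *core* is any result of merging until no twins remain. Its *components* are its indecomposable direct summands. A connected configuration of two or three vectors has rank or corank one, and inspection of signs shows that it has twins.

We follow the usual method of matroid structure theory [7, 9], first removing 2-separations and then applying the splitter theorem.

**Lemma 3.** (Reduction to the core)

*(a) Each of U, N, U\*, N\* holds for $A$ if and only if it holds for every component of a core.*

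*(b) The connected minors of $W_k(\lambda)$ with at least two vectors and no twins are exactly the configurations $W_j(\lambda^{k/j})$, $2\le j\le k$. The smallest is $[I\ \ C(\lambda^k)]$.*

**Proof.** Let $F$ be a connected minor with at least two vectors and no twins, and let $e,f$ be parallel twins of the original configuration. They do not both survive in $F$. If one is contracted, the other becomes zero and may be deleted. Since they are interchangeable, $F$ is a minor of the merged configuration. The same holds for series twins by duality.

For every forbidden block $G$, the configuration $[I\ \ G]$ is connected and has no twins. This proves (a).

For (b) we use induction, the case $k=2$ being clear. Contracting $r_j$ makes $e_j,e_{j+1}$ twins, and merging them leaves $W_{k-1}(\lambda^{k/(k-1)})$.

Contracting $e_1$ makes $r_1,e_2$ parallel twins. After deleting $e_2$, the vectors $r_1,r_2$ are series twins. Contracting $r_1$ and continuing in this way leaves a single vector.

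The two kinds of deletion are dual to these contractions, because the dual of $W_k(\lambda)$ is $W_k(1/\lambda)$ with spokes and rim exchanged. The first paragraph now completes the induction. ∎

A 2-separation of a connected configuration $E$ is a partition into sets $X,Y$, each with at least two vectors, whose spans meet in a line $\mathbb Rz$. The configurations $X+z$ and $Y+z$, obtained by adjoining $z$, are connected, and $E$ is their 2-sum. Twins of $X+z$ that lie in $X$ are twins of $E$. Deletions and contractions in $X$ that leave $z$ nonzero do not change $Y+z$, and vice versa.

Let $F$ be a connected configuration with a marked vector $z$. Call $F$

- *parallel-mixed* if it has a minor $\{z,e,f\}$ with $z\neq0$, $e=z$ and $f=-z$;
- *series-mixed* if it has a minor $\{z,g,h\}$ with $g,h$ independent and $z=g-h$.

These notions are dual. In either case $F-z$ can be reduced to a single vector equal to $z$, and also to one equal to $-z$. If one side of a 2-separation is parallel-mixed and the other is series-mixed, then $E$ has the minor

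$$\{g,\ h,\ h-g,\ g-h\}=[I\ \ C(1)]. \tag{4}$$

**Lemma 4.** (Mixed configurations) *Let $F$ be connected with a marked vector $z$.*

*(a) If $F$ is not series-parallel, it is mixed in both ways.*

*(b) Suppose no pair of twins of $F$ lies in $F-z$. Then $F$ is mixed in one way if $|F|=3$, and in both ways if $|F|\ge4$.*

**Proof.** (a) By (F3) we may assume that the matroid is $U_{2,4}$ or $M(K_4)$. By duality it suffices to show that $F$ is series-mixed. For this we need a circuit through $z$ in which two other vectors have coefficients of opposite signs.

For $U_{2,4}$, two of the other three vectors lie on the same side of $\mathbb Rz$. They form such a circuit with $z$. For $M(K_4)$, take a vertex not incident with $z$. Two of its three arcs both enter or both leave it, and these two arcs lie on a cycle through $z$.

(b) By (a), (F1) and (F2), we may assume that $F-z$ is an oriented two-terminal series-parallel network. We prove by induction that with two arcs it is mixed in the way it is composed, and that with more arcs it is mixed in both ways.

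Write the network as a series or parallel composition of as many parts as possible. Suppose all parts are single arcs. Two with the same direction would be twins, so there are exactly two, with opposite directions, as required.

Otherwise some part has at least two arcs and is composed in the other way. By induction it is mixed in that way, and hence so is $F$. Now reduce a second part to one arc, reduce the first part to an arc of the opposite direction, and remove the remaining parts by deletions and contractions. This shows that $F$ is also mixed in the way it is composed. ∎

**Lemma 5.** (Separations) *Suppose $E$ has N, or has both U and U\*. Then:*

*(a) In every connected minor of $E$ that is not series-parallel, all parallel pairs and series pairs are twins.*

*(b) If $E$ is connected, has no twins and is not series-parallel, then it is 3-connected.*

**Proof.** Consider a 2-separation $X,Y$ of a connected minor that is not series-parallel. By (F1) one side, say $X+z$, is not series-parallel. We claim that $Y$ contains twins.

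If it does not, $Y+z$ is mixed by Lemma 4(b), while $X+z$ is mixed in both ways by Lemma 4(a). Then (4) contradicts N. Also, by (F3), $X+z$ has a minor through $z$ with matroid $U_{2,4}$ or $M(K_4)$. This minor occurs in $E$ with either direction of $z$. By Lemma 2, $E$ has a block $\pm H$ or $C(a)$ with $a\ne1$. So U and U\* cannot both hold.

The claim gives (b) at once. For (a), take $Y$ to be the given pair, and note that $Y+z$ is series-parallel. ∎

**Lemma 6.** (Wheels and whirls) *Let $E$ be 3-connected. Suppose either that $E$ has N and a minor $\mathcal W^3$, or that $E$ has U, U\* and a minor $M(K_4)$. Then $E=W_k(\lambda)$ for some $k\ge3$ and $\lambda>0$.*

**Proof.** Let $F$ be a minor of rank $k\ge3$ whose matroid is a whirl in the first case and a wheel in the second. We first show that $F=W_k(\lambda)$ for some $\lambda>0$. For a wheel of rank three this follows from Lemma 2(b).

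In the other cases, take the spokes as a basis and write the rim vectors as $r_j=\alpha_je_{j+1}+\beta_je_j$. Contracting $r_j$ or deleting $e_j$ leaves a connected configuration that is not series-parallel. By Lemma 5(a), the pair $e_j,e_{j+1}$ in the first and the pair $r_{j-1},r_j$ in the second are twins. Hence

$$\alpha_j\beta_j<0,\qquad \alpha_{j-1}\beta_j<0\qquad\text{for all } j.$$

After reversing the cyclic order if necessary, all $\alpha_j$ are positive and all $\beta_j$ negative. Positive scaling gives $W_k(\lambda)$.

Now take $k$ maximal and suppose $E\ne F$. By (F5), $E$ has a 3-connected minor $F'$ which is a single-element extension or coextension of some $W_k(\lambda)$. The conclusion of Lemma 5(a) and the family $W_k(\lambda)$ are both invariant under duality, and we use nothing else below. So we may assume that $F'$ is an extension by a vector $v=\sum v_ie_i$. This vector is nonzero and is parallel to no spoke or rim vector.

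For each $l$, the contraction $F'/e_l$ is connected, and in it $r_{l-1}=-e_{l-1}$. By Lemma 5(a) it is series-parallel.

Let $S$ be the support of $v$. Choose indices $i_1,\dots,i_t$ in cyclic order, with $t=2$ or $3$ and $i_1,i_t\in S$. Require that the cyclic interval from $i_1$ to $i_t$ omit at least one index and contain no unchosen member of $S$. Contract the spokes outside this interval, and all but one of the rim vectors between each two successive chosen indices. The result is series-parallel. With the chosen spokes as a basis, it has the block

$$\begin{pmatrix}-&v_{i_1}\\ +&v_{i_2}\end{pmatrix}\quad(t=2),\qquad\qquad \begin{pmatrix}-&0&v_{i_1}\\ +&-&v_{i_2}\\ 0&+&v_{i_3}\end{pmatrix}\quad(t=3).$$

For $t=2$ the columns must be proportional, since otherwise we obtain $U_{2,4}$. For $t=3$ the rows have distinct supports of size at least two, and so do the columns. This contradicts (F1), so no choice with $t=3$ exists.

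Since $v$ is not parallel to a spoke, $|S|\ge2$. Each possibility now gives a contradiction.

- If $|S|\ge4$, three successive members of $S$ give a choice with $t=3$.
- If $|S|=3$, the three choices with $t=2$ force the three nonzero coordinates of $v$ to have pairwise opposite signs.
- If $S$ consists of two nonadjacent indices, adding an index between them gives a choice with $t=3$.
- If $S=\{i,i+1\}$, the choice with $t=2$ makes $v$ parallel to $r_i$.

Hence $E=F$. ∎

We can now list the matrices for which the usual test for alternative optima is valid.

**Theorem 3.** (Matrices with visible nonuniqueness) *The matrix $A$ has property N if and only if every component of a core of $A$ is one of the following:*

*(i) a single vector;*

*(ii) at least four pairwise nonparallel vectors in an open half-plane;*

*(iii) one vector on each extreme ray of a pointed three-dimensional cone with at least five extreme rays;*

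*(iv) $W_k(\lambda)$ with $k\ge3$ and $\lambda>1$.*

**Proof.** By Lemma 3(a) it suffices to treat a connected configuration $E$ without twins.

(Necessity) Let $E$ have N and at least two vectors. As it has no twins, it has at least four.

Suppose first that $E$ is series-parallel. Let $Y$ be a parallel or series pair and $X$ its complement. If $|X|\ge3$, Lemma 4(b) gives the minor (4). If $|X|=2$, both sides are mixed. They are not mixed in the same way, for then $E$ would have rank or corank one and would contain twins. Again we obtain (4), which contradicts Theorem 1.

Thus $E$ is not series-parallel, and by Lemma 5(b) it is 3-connected.

Suppose its matroid is uniform of rank $r$. Both $r$ and the corank are at least two. We claim that no circuit has three coefficients of the same sign. Otherwise, contract the other $r-2$ vectors of the circuit and retain one vector outside it. This gives a configuration with matroid $U_{2,4}$ that is not acyclic, contrary to Lemma 2(a) and Theorem 1.

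Circuits have $r+1$ elements, so $r\le3$. No circuit is positive, so $E$ is acyclic. For $r=2$ we obtain (ii). For $r=3$ every circuit has two coefficients of each sign. Then no vector lies in the cone of the others, and we obtain (iii).

Suppose the matroid is not uniform, and apply (F4). A minor $M(K_4)$ is excluded by Lemma 2(b).

Let $F$ be a minor with matroid $P_6$ or $Q_6$. In the dependence on any three-point line, two coefficients have the same sign. Contracting the third vector $y$ makes the other two point in opposite directions. By Lemma 5(a), the connected configuration $F/y$ is series-parallel. Its five vectors therefore lie in at most three parallel classes, so $y$ is on a second three-point line. This excludes $P_6$.

In $Q_6$, the vector $y$ obtained from either line must be their common point. Then $F/y$ has the form $\{g,-g,h,-h,w\}$ with $g,h,w$ pairwise independent. One of $\pm h$ lies on the same side of $\mathbb Rg$ as $w$. That vector, $w$ and $\pm g$ form $[I\ \ C(1)]$. This excludes $Q_6$.

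So $E$ has a minor $\mathcal W^3$, and Lemma 6 gives $E=W_k(\lambda)$. It has a block $C(\lambda^k)$ by Lemma 3(b), whence $\lambda>1$.

(Sufficiency) A configuration $[I\ \ C(a)]$ with $a\le1$ has four vectors and rank two, and is not acyclic. Case (i) has no such minor. In case (ii) every minor of rank two is acyclic. In case (iii) every four-element minor of rank two is contained in the contraction of an extreme vector, and so is acyclic. In case (iv), Lemma 3(b) shows that the only minor of the form $[I\ \ C(a)]$ is the acyclic configuration $[I\ \ C(\lambda^k)]$. Theorem 1 applies in each case. ∎

**Theorem 4.** (Matrices with visible primal and dual uniqueness) *The matrix $A$ has both U and U\* if and only if every component of a core of $A$ is series-parallel or is $W_k(1)$ with $k\ge3$.*

**Proof.** (Necessity) A component that is not series-parallel is 3-connected by Lemma 5(b). By Lemma 2(a) it has no minor $U_{2,4}$, so it has a minor $M(K_4)$. By Lemma 6 it is $W_k(\lambda)$. Its block $C(\lambda^k)$ forces $\lambda=1$.

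(Sufficiency) The forbidden blocks have matroid $U_{2,4}$ or $M(K_4)$, so they do not occur in a series-parallel component. By Lemma 3(b), the only minor of $W_k(1)$ with one of these matroids is $W_3(1)$. Neither it nor its dual is acyclic, so it is not $[I\ \ {\pm H}]$. ∎

**Theorem 5.** (Matrices for which both outcomes are visible) *The following are equivalent.*

*(i) $A$ has U and N.*

*(ii) No block has the sign pattern $\begin{pmatrix}-&+\\ +&-\end{pmatrix}$.*

*(iii) $A$ has U, N, U\* and N\*.*

*(iv) Every component of a core of $A$ is a single vector.*

**Proof.** Theorems 1 and 2 give (i)⇒(ii). Every forbidden block contains the displayed pattern, so (ii)⇒(iii). The families (ii) to (iv) of Theorem 3 each have a minor $U_{2,4}$, which violates U or U\*. Hence (iii)⇒(iv). Lemma 3(a) gives (iv)⇒(i). ∎

**Remark 4.** For rational $A$, the conditions of Theorems 3 to 5 can be checked in polynomial time. Twins and components can be read from one tableau, and series-parallel components are recognized by repeatedly removing one member of a series or parallel pair. For $k\ge4$ the spokes of $W_k(\lambda)$ are the vectors lying in two dependent triples, and for $k=3$ all bases can be tried. For U alone we have the criteria of Theorem 2, but no explicit list or polynomial test for general $A$.

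## 4. Outcomes and Examples

Since $\pm H$ contain $C(1)$, property N implies U\*, and N\* implies U. Together with Theorem 5 and its dual, this excludes nine of the sixteen combinations of the four properties. The other seven occur. Each entry of Table 1 is a matrix $T$ for which $A=[I\ \ T]$ has the indicated combination, as follows from Lemma 2 and the forbidden blocks. A dash marks an impossible combination.

**Table 1**

| Primal properties | Neither U\* nor N\* | U\* only | N\* only | U\* and N\* |
|---|---|---|---|---|
| Neither U nor N | $C(2)\oplus C(1/2)$ | $H$ | – | – |
| U only | $-H$ | $C(1)$ | $C(1/2)$ | – |
| N only | – | $C(2)$ | – | – |
| U and N | – | – | – | $(1)$ |

**Example 1** (Cyclic constraints). With slack variables, the constraints

$$\lambda y_{j-1}-y_j\le b_j,\qquad y_j\ge0,\qquad j \bmod k,$$

have the matrix $W_k(\lambda)$. By Lemma 3(b), N holds exactly when $\lambda>1$, and U exactly when $\lambda\le1$. Dually, N\* holds exactly when $\lambda<1$, and U\* exactly when $\lambda\ge1$.

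For a failure of the usual test, take $\lambda=1$, $b=0$ and $c=0$. Every nonnegative constant vector $y$ is optimal. Yet no column can enter the slack basis at a positive level.

**Example 2** (Moment constraints). Let $t_1,\dots,t_n$ be distinct real numbers with $n\ge m+2$, and consider

$$\sum_j t_j^{\,i}x_j=b_i\quad(i=0,\dots,m-1),\qquad x\ge0.$$

For $m=1,2,3$ we are in cases (i), (ii), (iii) of Theorem 3 respectively, so the usual test never misses an alternative optimum. For $m\ge4$ the matroid is uniform of rank at least four, and the test fails for some $b$, $c$ and optimal tableau. By Remark 2, U holds only for $m=1$.

**Example 3** (Transportation constraints). Consider the transportation matrix with $m$ sources and $n$ sinks, $2\le m\le n$, with one redundant row removed. It is acyclic and has the matroid of $K_{m,n}$. By Remark 2, U holds exactly when $m=2$.

For $m=n=2$ the core is a single vector. For $m=2$, $n=3$ the configuration is connected, series-parallel and without twins, so it fails N by Theorem 3. Every larger transportation matrix has it as a minor. Hence N holds only for $m=n=2$.
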